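\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bzt}{\boldsymbol{\zeta}}
\newcommand{\flb}{f_{\mathrm{lb}}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Primal Analysis of the Quadratically Regularized Method for\\ Weakly Convex Optimization with Weakly Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly convex problem with weakly convex constraints can be solved through a sequence of strongly convex subproblems, formed by adding the same quadratic term to the objective and to the constraints. Ma, Lin and Yang showed that, under a uniform Slater's condition, $O(1/\epsilon^2)$ inexact solves give a nearly $\epsilon$-stationary point. Their proof rests on the existence and uniform boundedness of the Lagrangian multipliers of the subproblems. This paper gives a short proof that uses no multipliers, duality or subdifferential calculus. It compares the solution of each subproblem with one explicit point on the segment from the current iterate to a Slater point. The constants are at least as good as the original ones. The proof also supplies a term for the infeasibility of the starting point, which the original statement omits and which we show to be necessary.
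\end{abstract}

\section{Introduction}
Non-convex functional constraints occur in learning tasks such as fair classification and Neyman--Pearson classification. We consider the model
\begin{equation}\label{eq:problem}
\min_{\bx\in\X} f(\bx)\equiv f_0(\bx)\quad\text{s.t.}\quad g(\bx)\equiv\max_{i=1,\dots,m}f_i(\bx)\le 0,
\end{equation}
where $\X\subset\mathbb{R}^d$ is compact and convex, and each $f_i$ is weakly convex and possibly non-smooth. A point $\bx\in\X$ with $g(\bx)\le\eta$ is called \emph{$\eta$-feasible}.

\citet{mly} proposed the inexact quadratically regularized constrained (IQRC) method for \eqref{eq:problem}. Their main theorem (Theorem~1 there) bounds the number of subproblems that must be solved to reach a nearly stationary point. If each iterate were feasible for the subproblem centered at it, the bound would follow by comparing the iterate with the solution of that subproblem. The difficulty is that inexact solves leave the iterates slightly infeasible. The existing analysis measures the effect of this violation with a Lagrangian multiplier, which must be shown to exist and must then be bounded. We instead move the iterate a short distance toward a Slater point, and make the comparison there. The moved point appears only in the analysis, so the algorithm is unchanged.

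\subsection{Contributions}
\begin{itemize}
\item We prove the main theorem of \citet{mly} by a primal argument (Theorem~\ref{thm:main}). One convex combination gives a one-step inequality (Lemma~\ref{lem:step}), and that inequality telescopes. No outside result is invoked.
\item We keep the original assumptions, oracle, output rule and numerical constants. The range of subproblem tolerances that we allow contains the original choice.
\item We show by a one-dimensional example that two conditions used in the original proof, but absent from its statement, cannot simply be dropped (Remark~\ref{rem:statement}). One is an upper bound on the regularization parameter, which we keep. The other concerns the starting point, and we remove it at an additive cost in the iteration count.
\end{itemize}

\section{Related Work}
For weakly convex problems without functional constraints, \citet{dg} analyze an inexact proximal point method by combining the quadratic growth of each subproblem with a telescoping sum. The proof of \citet{mly} follows this outline, and so does ours.

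To handle the constraints, \citet{mly} apply the KKT theorem to each non-smooth subproblem. They introduce a second auxiliary problem, the minimization of the regularized constraint, and use it to bound from below the norm of a constraint subgradient plus a normal vector. This bounds the multiplier (their Lemma~1). Strong convexity of the Lagrangian and complementary slackness then give the one-step inequality. The concurrent analysis of \citet{bdl} also goes through bounded multipliers, under other constraint qualifications. The multiplier bound can be shortened by evaluating the Lagrangian at a Slater point, as in \citet{no}, but that route still needs strong duality to produce a multiplier. Lemma~\ref{lem:step} below replaces all of these steps.

\citet{jg} remove the compactness assumption and obtain Fritz--John guarantees without a constraint qualification. They start at a feasible point and choose the parameters so that the iterates stay feasible until approximate stationarity is reached. The theorem considered here is a different statement: it bounds an average over a run of prescribed length, in which infeasible iterates may occur any number of times. Single-loop methods for \eqref{eq:problem} have been studied by \citet{hl}, \citet{lx} and \citet{yang}.

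The ideas in our proof are classical. Moving toward a Slater point to obtain an error bound is due to \citet{robinson}; see also \citet{mangasarian}. Converting a distance to the feasible set into an objective error is the principle behind exact penalization \citep[Proposition~2.4.3]{clarke}. In the present setting, \citet{hl} derive an error bound for the set $\{g\le0\}$ from the uniform Slater's condition, and the constant $\sqrt{2\sigma_\epsilon\rho_\epsilon}$ used below appears as a lower bound on subgradients in \citet[Lemma~2.2]{lx}. Error bounds for local models of a constraint are studied by \citet{dds}, and \citet{fhlw} construct explicit feasible points of proximal subproblems under hidden convexity. Our contribution is the observation that one explicit step toward the Slater point suffices for the theorem of \citet{mly}, with no loss in the constants. We are not aware of an earlier proof of that theorem without multipliers.

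\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $[a]_+=\max\{a,0\}$, and $\partial h$ for the Fr\'echet subdifferential of $h$. A function $h$ is \emph{$\rho$-weakly convex} on $\X$, with $\rho\ge0$, if
\begin{equation}\label{eq:wc}
h(\bx)\ge h(\bz)+\bzt^\top(\bx-\bz)-\frac{\rho}{2}\|\bx-\bz\|^2
\qquad\text{for all }\bx,\bz\in\X,\ \bzt\in\partial h(\bz).
\end{equation}
Fix $\epsilon>0$. Our hypotheses are those of \citet{mly}, with the same labels.

\begin{assumption}\label{ass}
Problem \eqref{eq:problem} has the following properties.
\begin{itemize}
\item[A.] Each of $f_0,\dots,f_m$ is closed, is $\rho$-weakly convex, and has a subgradient at every point of $\X$.
\item[B.] (Uniform Slater's condition.) There are $\sigma_\epsilon,\rho_\epsilon>0$ such that, for every $\epsilon^2$-feasible $\bx$, some $\by\in\X$ satisfies $g(\by)+\frac{\rho+\rho_\epsilon}{2}\|\by-\bx\|^2<-\sigma_\epsilon$.
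\item[C.] The diameter of $\X$ is at most $D$.
\item[D.] The value $\flb\equiv\min_{\bx\in\X}f(\bx)$ is finite.
\item[E.] An $\epsilon^2$-feasible point $\bx_0$ is given.
\item[F.] All subgradients of $f_0,\dots,f_m$ at points of $\X$ have norm at most $M$.
\end{itemize}
\end{assumption}

Let $\hat\rho>\rho$ be a regularization parameter and put $\mu\equiv\hat\rho-\rho$. The subproblem centered at $\bx\in\X$ is
\begin{equation}\label{eq:sub}
\varphi(\bx)\equiv\min_{\bu\in S(\bx)}\Big\{f(\bu)+\frac{\hat\rho}{2}\|\bu-\bx\|^2\Big\},
\qquad
S(\bx)\equiv\Big\{\bu\in\X:\ g(\bu)+\frac{\hat\rho}{2}\|\bu-\bx\|^2\le0\Big\}.
\end{equation}
By Assumption~\ref{ass}A, each $f_i+\frac{\rho}{2}\|\cdot-\bx\|^2$ has a supporting affine function at every point of $\X$, so it is convex on $\X$. Taking a maximum, $g+\frac{\rho}{2}\|\cdot-\bx\|^2$ is convex as well. Hence $S(\bx)$ is compact and convex, and the objective $F$ of \eqref{eq:sub} is closed and $\mu$-strongly convex. When $S(\bx)\neq\emptyset$, the subproblem has a unique solution $\widehat\bx$, and the usual quadratic growth inequality holds:
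\begin{equation}\label{eq:growth}
\varphi(\bx)+\frac{\mu}{2}\|\bu-\widehat\bx\|^2\le f(\bu)+\frac{\hat\rho}{2}\|\bu-\bx\|^2
\qquad\text{for all }\bu\in S(\bx).
\end{equation}
Indeed, for $\tau\in(0,1)$ we have
$0\le \tau^{-1}\big(F(\widehat\bx+\tau(\bu-\widehat\bx))-F(\widehat\bx)\big)\le F(\bu)-F(\widehat\bx)-\frac{\mu(1-\tau)}{2}\|\bu-\widehat\bx\|^2$,
and we let $\tau\to0$.

\begin{definition}[\citealp{mly}]
A point $\bx\in\X$ is \textbf{nearly $\epsilon$-stationary} for \eqref{eq:problem} when the solution $\widehat\bx$ of \eqref{eq:sub} satisfies $\|\bx-\widehat\bx\|\le\epsilon$.
\end{definition}

The next section states the results, and the appendix contains their proofs.

\section{Inexact Quadratically Regularized Constrained Method}
The method may use any solver for \eqref{eq:sub}, deterministic or stochastic, that meets the following requirement.

\begin{definition}[\citealp{mly}]
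An \textbf{oracle} $\mathcal{A}$ for \eqref{eq:sub} takes a center $\bx$ with $S(\bx)\ne\emptyset$, a tolerance $\hat\epsilon>0$ and a level $\delta\in(0,1)$. It returns $\bx^+=\mathcal{A}(\bx,\hat\rho,\hat\epsilon,\delta)\in\X$ such that, with probability at least $1-\delta$ over the randomness of this call,
\begin{equation}\label{eq:oracle}
f(\bx^+)+\frac{\hat\rho}{2}\|\bx^+-\bx\|^2\le\varphi(\bx)+\hat\epsilon^2,
\qquad
g(\bx^+)+\frac{\hat\rho}{2}\|\bx^+-\bx\|^2\le\hat\epsilon^2.
\end{equation}
\end{definition}

We allow any tolerance satisfying
\begin{equation}\label{eq:tol}
0<\hat\epsilon\le\min\bigg\{1,\sqrt{\frac{\mu}{4(1+\Lambda)}}\bigg\}\,\epsilon,
\qquad\text{where}\quad
\Lambda\equiv\frac{M+\hat\rho D}{\sqrt{2\sigma_\epsilon\rho_\epsilon}}.
\end{equation}
The tolerance of \citet{mly} is this upper bound with $\mu$ in place of $\rho_\epsilon$ in $\Lambda$. It therefore satisfies \eqref{eq:tol} whenever $\mu\le\rho_\epsilon$, that is, whenever $\hat\rho\le\rho+\rho_\epsilon$.

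\begin{algorithm}[ht]
\caption{IQRC method \citep{mly}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an $\epsilon^2$-feasible $\bx_0$, parameters $\hat\rho$, $\hat\epsilon$ and $\delta\in(0,1)$, an integer $T\ge1$, and an oracle $\mathcal{A}$.
\FOR{$t=0,\dots,T-1$}
\STATE $\bx_{t+1}=\mathcal{A}(\bx_t,\hat\rho,\hat\epsilon,\delta/T)$
\ENDFOR
\STATE \textbf{Output:} $\bx_R$, with $R$ drawn uniformly from $\{0,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

If $g(\bx)\le0$, we may take $\bu=\bx$ in \eqref{eq:growth} and obtain $\frac{\mu}{2}\|\bx-\widehat\bx\|^2\le f(\bx)-\varphi(\bx)$. The next lemma extends this to an infeasible center, with an error linear in the violation. The reason is that $S(\bx)$ contains a point within distance $[g(\bx)]_+/\sqrt{2\sigma_\epsilon\rho_\epsilon}$ of $\bx$.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass} hold and let $\hat\rho\in(\rho,\rho+\rho_\epsilon]$. For every $\epsilon^2$-feasible $\bx$, the set $S(\bx)$ is nonempty and
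\begin{equation}\label{eq:step}
\frac{\mu}{2}\|\bx-\widehat\bx\|^2\le f(\bx)-\varphi(\bx)+\Lambda\,[g(\bx)]_+.
\end{equation}
\end{lemma}

Summing \eqref{eq:step} along the iterates gives the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\hat\rho\in(\rho,\rho+\rho_\epsilon]$, and let $\hat\epsilon$ satisfy \eqref{eq:tol}. If
\begin{equation}\label{eq:T}
T\ge\frac{4\Delta}{\epsilon^2(\hat\rho-\rho)},
\qquad\text{where}\quad
\Delta\equiv f(\bx_0)-\flb+\Lambda\,[g(\bx_0)-\hat\epsilon^2]_+,
\end{equation}
then, with probability at least $1-\delta$, the iterates of Algorithm~\ref{alg} satisfy $\E_R\|\bx_R-\widehat\bx_R\|^2\le\epsilon^2$.
\end{theorem}

\begin{remark}\label{rem:statement}
Theorem~1 of \citet{mly} is printed with $\Delta=f(\bx_0)-\flb$ and with no upper bound on $\hat\rho$. Its proof uses two further conditions. The first is $\hat\rho\le\rho+\rho_\epsilon$, a hypothesis of their Lemma~1. The second is $g(\bx_0)\le\hat\epsilon^2$, which enters when the bound $g(\bx_t)\le\hat\epsilon^2$ is applied at $t=0$. Under these conditions, \eqref{eq:T} is exactly their threshold. For a start that is only $\epsilon^2$-feasible, \eqref{eq:T} exceeds their threshold by at most $4\Lambda/\mu$.

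The printed statement fails without these qualifications. Let $\epsilon<1/4$ and
\[
\X=[0,1],\qquad f\equiv0,\qquad g(x)=\epsilon^2(1-2x),\qquad x_0=0.
\]
Assumption~\ref{ass} holds with $\rho=0$, $\rho_\epsilon=\epsilon^2$, $\sigma_\epsilon=\epsilon^2/4$, $M=2\epsilon^2$, $D=1$, and Slater point $y=1$.
\begin{itemize}
\item If $\hat\rho>2\epsilon^2$, then $g(u)+\frac{\hat\rho}{2}u^2=\epsilon^2(1-u)^2+(\frac{\hat\rho}{2}-\epsilon^2)u^2>0$ for all $u$. The first subproblem has no feasible point.
\item If $\hat\rho=\epsilon^2$, the printed threshold is zero and so permits every $T$. However, $g(\widehat x_0)\le0$ forces $\widehat x_0\ge1/2$. Hence $\E_R|x_R-\widehat x_R|^2\ge\frac{1}{4(T+1)}$, which exceeds $\epsilon^2$ unless $T+1\ge\frac{1}{4\epsilon^2}$. Here $4\Lambda/\mu=12\sqrt2/\epsilon^2$, so on this instance the additional iterations are needed, up to a numerical factor.
\end{itemize}
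\end{remark}

\begin{remark}
Theorem~\ref{thm:main} counts oracle calls and does not depend on how the oracle is built. \citet{mly} separately analyze two oracles: a switching subgradient method that costs $O(1/\hat\epsilon^2)$ for deterministic problems, and the method of \citet{ynw}, which costs $O(1/\hat\epsilon^4)$ up to logarithmic factors for stochastic problems with bounded estimates. We neither use nor reprove those bounds. Since we allow the same tolerance, they combine with Theorem~\ref{thm:main} as before, giving total complexities $O(1/\epsilon^4)$ and $\tilde O(1/\epsilon^6)$ when the other parameters are fixed.
\end{remark}

\section{Conclusion}
We have shown that the iteration bound of the IQRC method follows from quadratic growth at one explicit feasible point of each subproblem. The uniform Slater's condition is used once, to place that point close to the current iterate. Multipliers remain the means of reading a nearly stationary point as an approximate KKT point, but they are not needed to prove that the method finds one.

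\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Let $\by$ be the point given for $\bx$ by Assumption~\ref{ass}B, and set
\[
\eta=[g(\bx)]_+,\qquad
s=\sigma_\epsilon+\frac{\rho_\epsilon}{2}\|\by-\bx\|^2,\qquad
\theta=\min\{1,\eta/s\},\qquad
\bz=\bx+\theta(\by-\bx).
\]
The convex function $g+\frac{\rho}{2}\|\cdot-\bx\|^2$ is at most $\eta$ at $\bx$ and at most $-s$ at $\by$. Also $\frac{\mu}{2}\|\bz-\bx\|^2\le\theta^2s$, because $\mu\le\rho_\epsilon$. Therefore
\[
g(\bz)+\frac{\hat\rho}{2}\|\bz-\bx\|^2\le(1-\theta)\eta-\theta s+\theta^2s=(1-\theta)(\eta-\theta s)=0,
\]
so $\bz\in S(\bx)$. The AM--GM inequality gives $s\ge\sqrt{2\sigma_\epsilon\rho_\epsilon}\,\|\by-\bx\|$. Since $\theta s\le\eta$, it follows that
\[
r\equiv\|\bz-\bx\|\le\frac{\eta}{\sqrt{2\sigma_\epsilon\rho_\epsilon}}.
\]

Now take $\bu=\bz$ in \eqref{eq:growth}. On the left, expanding the square gives $\|\bz-\widehat\bx\|^2\ge\|\bx-\widehat\bx\|^2-2Dr+r^2$. On the right, \eqref{eq:wc} and Assumption~\ref{ass}F give $f(\bz)\le f(\bx)+Mr+\frac{\rho}{2}r^2$. Using $\hat\rho=\rho+\mu$ and $r\le D$, we obtain
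\[
\varphi(\bx)+\frac{\mu}{2}\|\bx-\widehat\bx\|^2-f(\bx)\le(M+\mu D+\rho r)\,r\le(M+\hat\rho D)\,r\le\Lambda\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The point $\bx_0$ is $\epsilon^2$-feasible, and so is the output of any call that satisfies \eqref{eq:oracle}, because $\hat\epsilon\le\epsilon$. By Lemma~\ref{lem:step}, every subproblem is therefore feasible as long as no call has failed. Each call is the first to fail with probability at most $\delta/T$. Hence, with probability at least $1-\delta$, all $T$ calls satisfy \eqref{eq:oracle}, and then
\[
f(\bx_{t+1})\le\varphi(\bx_t)+\hat\epsilon^2
\quad\text{and}\quad
g(\bx_{t+1})\le\hat\epsilon^2
\qquad\text{for }t=0,\dots,T-1.
\]
On this event, sum \eqref{eq:step} over $\bx_0,\dots,\bx_T$ and use $\varphi(\bx_T)\ge\flb$:
\begin{align*}
\frac{\mu}{2}\sum_{t=0}^{T}\|\bx_t-\widehat\bx_t\|^2
&\le f(\bx_0)-\flb+\Lambda[g(\bx_0)]_++T(1+\Lambda)\hat\epsilon^2\\
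&\le\Delta+(T+1)(1+\Lambda)\hat\epsilon^2.
\end{align*}
By \eqref{eq:T} and \eqref{eq:tol}, each of the last two terms is at most $(T+1)\mu\epsilon^2/4$. Dividing by $(T+1)\mu/2$ gives $\E_R\|\bx_R-\widehat\bx_R\|^2\le\epsilon^2$.
\end{proof}

\end{document}
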